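# MINIMUM DISPARITY ESTIMATION: WHICH DISPARITIES ARE EFFICIENT IN NORMAL AND STUDENT MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

The choice of a disparity is usually thought to affect robustness but not first order efficiency. We show that in standard continuous models it can decide efficiency, and we determine which disparities are efficient. We treat the smooth members of the class of Park and Basu (2004), normal and Student location-scatter models on $\mathbb R^d$, bounded symmetric probability kernels of compact support, and nonrandom bandwidths. In this setting an efficient disparity exists for the normal model if and only if $d\le2$, and for a Student model if and only if $d\le3$. The efficient disparities are characterized through the zeros of a Mellin transform. For the univariate Cauchy model and a given kernel, exactly one blended weight chi-square and exactly one generalized negative exponential disparity are efficient. The best rate for the other members of these families is $n^{-2/5}$.

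*Key Words and Phrases:* Minimum disparity, efficiency, residual adjustment function, kernel density estimate, Mellin transform.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density in a parametric family $\{f_\theta:\theta\in\Theta\}$ on $\mathbb R^d$. A minimum disparity estimator (MDE) selects the member of the family nearest to a nonparametric density estimate. Its attraction is that it can be robust and fully efficient at once.

Beran (1977) established this for the Hellinger distance. For discrete models, Lindsay (1994) showed that all regular disparities give first order equivalent estimators. Park and Basu (2004) treated continuous models, using a class of disparities with bounded residual adjustment functions, and Kuchibhotla and Basu (2017) obtained a general asymptotic representation. For multivariate data, Tamura and Boos (1986) and Hooker (2016) found a bias which can exceed $n^{-1/2}$, and Hooker reduced it by the bootstrap. In the efficiency theorems of this literature, every disparity meeting the regularity conditions receives the same conclusion. Park and Basu list seven one-parameter families, and regard the selection of a best member as a small sample matter that is unlikely to have a definite answer.

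Here we ask whether first order efficiency itself distinguishes the members of their class. We answer this completely for smooth disparities in normal and Student location-scatter models, with a bounded symmetric probability kernel of compact support and an arbitrary nonrandom bandwidth.

- In dimension one, every disparity is efficient for the normal model and for Student models with $\nu>2$ degrees of freedom. For $\nu\le2$, efficiency is equivalent to one linear equation, which selects a single member from each of two standard families.
- In dimension two, and for Student models in dimension three, efficiency is equivalent to finitely many linear equations. These have solutions, so a suitable fixed disparity is efficient with no bias correction.
- For the trivariate normal model, and for all these models when $d\ge4$, no disparity is efficient.

The reason lies in the part of the tail where a kernel window holds only a few observations. There the density estimate behaves like a compound Poisson variable, and the resulting bias depends on the whole residual adjustment function.

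Several tools are borrowed. The expansion of the MDE about a biased centre goes back to Tamura and Boos (1986) and Hooker (2016); we prove the version we need. Reading asymptotics from the poles of a Mellin transform is classical (Flajolet *et al.* 1995). Berrett *et al.* (2019) cancel bias terms in entropy estimation by linear constraints on nearest neighbour weights. Here the constraints fall on the disparity itself. Basu and Lindsay (1994) take a different route by smoothing the model as well as the data, and we do not study their estimator.

Section 2 gives the definitions and three lemmas. Section 3 reduces efficiency to a bias condition, and Section 4 contains the classification and the existence results. Section 5 treats the standard families.

## 2. Minimum disparity estimation

Let $f$ be either the standard normal density on $\mathbb R^d$ or the Student density proportional to $(1+|y|^2/\nu)^{-m}$, where $\nu>0$ is known and $m=(\nu+d)/2$. The model is
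$$f_\theta(x)=|\Sigma|^{-1/2}f\big(\Sigma^{-1/2}(x-\mu)\big),\qquad \theta=(\mu,\Sigma),$$
with $\mu\in\mathbb R^d$ and $\Sigma$ positive definite. Write $\nabla$ for the gradient in $\theta$, $u_\theta=\nabla\log f_\theta$, and $I(\theta)$ for the Fisher information. The letter $K$ denotes finite constants. These models have the following properties.

(I) Locally in $\theta$, the functions $\nabla f_\theta$, $\nabla^2f_\theta$ and $u_\theta u_\theta^Tf_\theta$ are dominated by a bounded integrable function.

(II) For each $\theta$ there is a function $Q$, with all moments finite under $f_\theta$, such that $|u_\theta(x+y)|\le Q(x)$ and $|\partial f_\theta(x+y)|\le Q(x)f_\theta(x)$ for $|y|\le1$. Here $\partial$ is any derivative in $x$ of order $0$, $1$ or $2$. One may take $Q=K$ in the Student case and $Q=Ke^{K|x|}$ in the normal case.

The kernel $w$ is a bounded density of compact support with $w(-z)=w(z)$. Put $S=\{w>0\}$, with volume $|S|$, and put $\omega_j=\int w^j$ and $W=\int zz^Tw(z)\,dz$. For a nonrandom bandwidth $h=h_n>0$ let
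$$w_h=h^{-d}w(\cdot/h),\qquad g_n(x)=\frac1n\sum_{i=1}^n w_h(x-X_i),\qquad \lambda=\lambda_n=nh^d .$$

A disparity and its residual adjustment function (RAF) are
$$\rho_C(g,f_\theta)=\int C(g/f_\theta-1)f_\theta,\qquad A(\delta)=(1+\delta)C'(\delta)-C(\delta).$$
Note that $A'=(1+\delta)C''$. Throughout, $C$ belongs to the class $\mathcal C$ defined by:

(a) $C$ is strictly convex and infinitely differentiable on $[-1,\infty)$, with $C(0)=C'(0)=0$ and $C''(0)=1$;

(b) $C'$, $A$, $A'$, $(1+\delta)A'$ and $(1+\delta)A''$ are bounded.

These are the conditions of Park and Basu (2004, Section 5), except that they ask for only three derivatives. They imply that $A''$ is bounded.

The MDE $\hat\theta_n$ is any measurable minimizer of $\rho_C(g_n,f_\theta)$. For a given model and kernel, we call $C$ **efficient** if there is a bandwidth sequence such that, at every $\theta$,
$$\sqrt n(\hat\theta_n-\theta)\xrightarrow{\mathcal D}N\big(0,I^{-1}(\theta)\big).$$

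LEMMA 2.1. *Put $\bar\rho=C(-1)+C'(\infty)$. For densities $g,\tilde g$, and with $K$ depending only on $C$,*
$$|\rho_C(g,f_\theta)-\rho_C(\tilde g,f_\theta)|\le K\|g-\tilde g\|_1,\qquad 0<\bar\rho-\rho_C(g,f_\theta)\le K\int\min(g,f_\theta).$$
*Moreover $\rho_C(g,f_\theta)\to\bar\rho$ as $\theta$ leaves every compact subset of $\Theta$. In particular the MDE exists.*

PROOF. The function $D(a,b)=bC(a/b-1)$ has the bounded partial derivatives $C'$ and $-A$. This gives the first inequality and continuity in $\theta$. The function
$$C(-1)b+C'(\infty)a-D(a,b)=b\int_{-1}^{a/b-1}\{C'(\infty)-C'\}$$
is Lipschitz, vanishes on both axes, and is positive for $a,b>0$. This gives the other two inequalities.

Suppose that $\theta$ leaves every compact set. Along a subsequence, either $f_\theta$ concentrates on slabs of vanishing width, or its mass on each bounded set tends to zero. In both cases $\int\min(g,f_\theta)\to0$. □

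Let $\Pi_t$ be a Poisson process of constant intensity $t$ on $\mathbb R^d$. Define
$$\Delta_t=\frac1t\sum_{z\in\Pi_t}w(z)-1,\qquad \psi(t)=EA(\Delta_t),\qquad M(s)=\int_0^\infty t^{s-1}\psi(t)\,dt. \tag{1}$$
The function $M$ depends on the disparity and the kernel, but not on the model.

LEMMA 2.2. *The function $\psi$ is bounded and continuous, and $\psi(t)=A(-1)+O(t)$ as $t\to0$. As $t\to\infty$,*
$$\psi(t)=\frac{a_1}t+\frac{a_2}{t^2}+O(t^{-5/2}),\qquad a_1=\frac{\omega_2A''(0)}2,\quad a_2=\frac{\omega_3A'''(0)}6+\frac{\omega_2^2A^{(4)}(0)}8 .$$
*The integral $M(s)$ converges for $0<\operatorname{Re}s<1$ and extends meromorphically to $-1<\operatorname{Re}s<5/2$. Its only possible poles are simple ones at $0,1,2$, with residues $A(-1)<0$, $-a_1$ and $-a_2$.*

PROOF. The number of points in $S$ is Poisson with mean $t|S|$, and $\Delta_t=-1$ if there are none. Conditioning on this number proves the first sentence.

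The variable $\Delta_t$ has mean zero and $j$-th cumulant $\omega_jt^{1-j}$ for $j\ge2$. Using its second and sixth moments, we get
$$E|\Delta_t|\le\min\{2,(\omega_2/t)^{1/2}\},\qquad E|\Delta_t|^5\le Kt^{-5/2}\quad(t\ge1). \tag{2}$$
On $[-1,\infty)$, $A$ differs from its fourth Taylor polynomial by at most $K|\delta|^5$. This gives the expansion. For the continuation, split the integral at $t=1$ and integrate the leading terms explicitly. □

The score for log scale is a function $v$ of $y=\Sigma^{-1/2}(x-\mu)$. In the normal case $v(y)=|y|^2-d$, and in the Student case $v(y)=\nu-2m/(1+|y|^2/\nu)$. The bias caused by sparse windows will turn out to be
$$B(\lambda)=\int\psi\big(\lambda f(y)\big)\,v(y)f(y)\,dy .$$
The model enters its asymptotics through
$$Z(s)=\frac{sd}{(1-s)^{1+d/2}}\ \ \text{(normal)},\qquad Z(s)=sd\,\frac{\Gamma(m+1)\,\Gamma(\nu/2-ms)}{\Gamma(\nu/2)\,\Gamma(m+1-ms)}\ \ \text{(Student)}. \tag{3}$$
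For $d\le3$ put $\gamma_d=2/(4-d)$, so that $\gamma_1=2/3$, $\gamma_2=1$ and $\gamma_3=2$.

LEMMA 2.3. *(i) $B$ is continuous and is not identically zero.*

*(ii) Let $d\le3$, and exclude the trivariate normal model. If $MZ$ has no pole in $(0,\gamma_d]$, then $B(\lambda)=O(\lambda^{-\gamma})$ as $\lambda\to\infty$ for some $\gamma>\gamma_d$. If its smallest pole there is $s$, of order $k+1$, then $B(\lambda)\sim c\lambda^{-s}(\log\lambda)^k$ with $c\ne0$.*

*(iii) In the trivariate normal model, $B(\lambda)\sim c\lambda^{-1}(\log\lambda)^k$ for some $c\neq0$ and some real $k$.*

PROOF. (i) Let $Y$ have density $f$ and put $\ell=\log\{f(0)/f(Y)\}$. Then $v(Y)$ is a function of $\ell$. Let $q$ be the product of this function and the density of $\ell$. With $p(x)=\psi(e^x)$ we have
$$B\big(e^x/f(0)\big)=(p*q)(x).$$
In the normal case $\ell$ is gamma with shape $d/2$. In the Student case $b=e^{-\ell/m}$ is beta with parameters $(\nu/2,d/2)$. So, for $\ell>0$, the two cases give
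$$q(\ell)=\frac{(2\ell-d)\,\ell^{d/2-1}e^{-\ell}}{\Gamma(d/2)},\qquad q(\ell)\propto(\nu-2mb)\,b^{\nu/2}(1-b)^{d/2-1}.$$
The gamma and beta integrals give $\int e^{s\ell}q(\ell)\,d\ell=Z(s)$. Hence, for small $s>0$,
$$\int_{\mathbb R}e^{sx}(p*q)(x)\,dx=M(s)Z(s). \tag{4}$$
As $s\to0$, the right side tends to $d\cdot A(-1)\ne0$, so $B\not\equiv0$. Continuity follows by dominated convergence.

(ii) Choose $\gamma\in(\gamma_d,5/2)$ so that $(\gamma_d,\gamma]$ contains no integer and, in the Student case, none of the numbers
$$s_j=\frac{\nu+2j}{\nu+d},\qquad j=0,1,\dots$$
By an exponential polynomial we mean a finite linear combination of functions $x^ke^{-sx}1_{\{x>0\}}$, with integers $k\ge0$ and $0<s\le\gamma_d$. By Lemma 2.2 and the binomial series, $p=p_1+p_0$ and $q=q_1+q_0$, where $p_1,q_1$ are exponential polynomials and
$$|p_0(x)|\le K\min(1,e^{-\gamma x}),\qquad\int_0^\infty e^{\gamma\ell}|q_0(\ell)|\,d\ell<\infty.$$
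In the normal case, $q_1=0$ if $d=1$, and $q_0=0$ if $d=2$.

The convolution $p_1*q_1$ is an exponential polynomial, and $p_0*q_0=O(e^{-\gamma x})$. The mixed terms are combinations of integrals
$$\int_{-\infty}^x(x-y)^ke^{-s(x-y)}r(y)\,dy,\qquad r\in\{p_0,q_0\}.$$
For $x>0$, extending the integral to $\mathbb R$ produces an exponential polynomial. The added part is at most
$$e^{-\gamma x}\int_x^\infty(y-x)^ke^{-(\gamma-s)(y-x)}\,e^{\gamma y}|r(y)|\,dy=O(e^{-\gamma x}).$$
Thus the bounded function $p*q$ is an exponential polynomial plus $O(e^{-\gamma x})$.

In (4), the remainder contributes a function analytic on $0<\operatorname{Re}s<\gamma$, while a term $x^ke^{-s'x}$ contributes $k!/(s'-s)^{k+1}$. The terms of the exponential polynomial therefore correspond exactly to the principal parts of $MZ$. This proves (ii).

(iii) Put $P(y)=e^yp(y)$ and $G(\ell)=(2\ell^{3/2}-3\ell^{1/2})1_{\{\ell>0\}}$. Then $\Gamma(3/2)\,e^x(p*q)(x)=(P*G)(x)$. If $a_1\ne0$, Lemma 2.2 gives $(P*G)(x)\sim\frac45a_1x^{5/2}$.

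If $a_1=0$, then $|P(y)|\le Ke^{-|y|}$. Since $P\not\equiv0$ and its Laplace transform is analytic in a strip around the imaginary axis, it has a first nonzero moment $\mu_j=\int y^jP(y)\,dy$. The range $|y|>x/2$ contributes an exponentially small amount to $P*G$. On the remaining range, Taylor expansion of $G(x-y)$ gives
$$(P*G)(x)=\frac{(-1)^j\mu_j}{j!}G^{(j)}(x)+O(x^{1/2-j}).$$
Because $3/2$ is not an integer, $G^{(j)}(x)$ is asymptotic to a nonzero multiple of $x^{3/2-j}$. □

## 3. Consistency and asymptotic normality

With $\delta_n=g_n/f_\theta-1$, the negative gradient and the Hessian of the disparity are
$$U_n(\theta)=\int A(\delta_n)\nabla f_\theta,\qquad J_n(\theta)=\int A'(\delta_n)(1+\delta_n)u_\theta u_\theta^Tf_\theta-\int A(\delta_n)\nabla^2f_\theta .$$
Differentiation is justified by (I) and (b), and $U_n(\hat\theta_n)=0$.

Since $\nabla f_\theta$ and $\nabla^2f_\theta$ integrate to zero, we may replace $A$ by $A-A(-1)$ in these formulas. The integrands then vanish off $\{g_n>0\}$, a set of volume at most $\lambda|S|$. So, for every sample and locally uniformly in $\theta$,
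$$|U_n(\theta)|+|J_n(\theta)|\le K\min(1,\lambda). \tag{5}$$

Put $b_n(\theta)=E_\theta U_n(\theta)$. Let $\zeta=(0,2\Sigma)$ be the direction of a change in log scale, so that $\zeta^Tu_\theta(x)=v(y)$.

THEOREM 3.1. *If $h\to0$, then*
$$b_n(\theta)=B\big(\lambda|\Sigma|^{-1/2}\big)\frac{\nabla\log|\Sigma|}{2d}+O(h^2+n^{-1}). \tag{6}$$
*If also $\lambda\to\infty$, then for a constant $\kappa>0$ depending only on $f$,*
$$\zeta^Tb_n(\theta)=B\big(\lambda|\Sigma|^{-1/2}\big)+\{\kappa\operatorname{tr}(W\Sigma^{-1})+o(1)\}h^2+O(n^{-1}). \tag{7}$$

PROOF. Fix $x$ and put $t=\lambda f_\theta(x)$. We compare $EA(\delta_n(x))$ with $\psi(t)$ in two steps.

First we make the sample size Poisson. Let $Y_i=w_h(x-X_i)/\{nf_\theta(x)\}$ and $H(k)=EA(Y_1+\dots+Y_k-1)$. By independence and (II), the second differences of $H$ are bounded by
$$\|A''\|_\infty(EY_1)^2\le KQ(x)^2/n^2 .$$
Hence $H(k)$ differs from the line through its values at $n$ and $n+1$ by at most $KQ(x)^2(k-n)(k-n-1)/n^2$. For $N$ Poisson with mean $n$, this gives
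$$|EH(N)-H(n)|\le KQ(x)^2/n. \tag{8}$$

Next we make the intensity constant. With $N$ observations, the points $z=(x-X_i)/h$ in $S$ form a Poisson process of intensity $\lambda f_\theta(x-hz)$. As $w$ is even, the law of $\sum w(z)$ is unchanged if this intensity is replaced by $\lambda\bar f(z)$, where
$$\bar f(z)=\tfrac12\{f_\theta(x+hz)+f_\theta(x-hz)\}.$$
Let $\Delta^\tau$ denote $t^{-1}\sum w(z)-1$ under the intensity $(1-\tau)t+\tau\lambda\bar f$. Differentiating the Poisson series term by term gives the usual perturbation formula (see Last and Penrose 2017, Chapter 19):
$$\frac d{d\tau}EA(\Delta^\tau)=\lambda\int_S\{\bar f(z)-f_\theta(x)\}\,E\big[A(\Delta^\tau+w(z)/t)-A(\Delta^\tau)\big]\,dz .$$
Therefore
$$EH(N)-\psi(t)=\int_S\frac{\bar f(z)-f_\theta(x)}{f_\theta(x)}\,w(z)\int_0^1\!\!\int_0^1EA'\big(\Delta^\tau+rw(z)/t\big)\,dr\,d\tau\,dz. \tag{9}$$
By (II), this is at most $Kh^2Q(x)$ in absolute value. Integrating (8) and (9) against $\nabla f_\theta$ yields
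$$b_n(\theta)=\int\psi(\lambda f_\theta)\nabla f_\theta+O(h^2+n^{-1}).$$

The integral is the gradient of $\lambda^{-1}\int\Psi(\lambda f_\theta)$, where $\Psi(t)=\int_0^t\psi$. This function depends on $\theta$ only through $|\Sigma|$, and its derivative in the direction $\zeta$ is $B(\lambda|\Sigma|^{-1/2})$. Since $\zeta^T\nabla\log|\Sigma|=2d$, we obtain (6).

If $\lambda\to\infty$, the mean and variance of $\Delta^\tau$ tend to zero, so the expectation in (9) tends to $A'(0)=1$. By dominated convergence, the contribution of (9) to $\zeta^Tb_n$ is
$$\frac{h^2}2\int\zeta^Tu_\theta\,\operatorname{tr}(W\operatorname{Hess}_xf_\theta)\,dx+o(h^2).$$
Spherical symmetry and integration by parts give (7), with $\kappa=-(2d)^{-1}\int\operatorname{grad}v\cdot\operatorname{grad}f$. This is positive because $v$ increases and $f$ decreases with $|y|$. □

THEOREM 3.2. *The MDE is consistent at every $\theta$ if and only if $h\to0$ and $\lambda\to\infty$.*

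PROOF. Under these conditions $\|g_n-f_\theta\|_1\to0$ in probability (Devroye and Györfi 1985, Chapter 3, Theorem 1). By Lemma 2.1, the criterion then converges uniformly to a function with a well separated minimum at $\theta$. This gives consistency.

Now assume consistency at every $\theta$. Suppose that $h\ge h_0>0$ along a subsequence, and take $\theta=(0,\sigma^2I_d)$. Since $g_n\le\|w\|_\infty h_0^{-d}$, Lemma 2.1 gives
$$\liminf E\rho_C(g_n,f_{\hat\theta_n})\ge\bar\rho-K\int\min(\|w\|_\infty h_0^{-d},f_\theta).$$
The right side tends to $\bar\rho$ as $\sigma\to0$. On the other hand, comparison with the parameter value $(0,h^2I_d)$ gives
$$E\rho_C(g_n,f_{\hat\theta_n})\le\rho_C(w,f)+KE\|w(\cdot-X_1/h)-w\|_1 .$$
As $\sigma\to0$, this bound tends to $\rho_C(w,f)<\bar\rho$, uniformly in $h\ge h_0$. The contradiction shows that $h\to0$.

Suppose next that $\lambda\to\lambda_0<\infty$ along a subsequence. From $U_n(\hat\theta_n)=0$ and (5), $U_n(\theta)/\lambda$ is bounded and tends to zero in probability. So $b_n(\theta)=o(\lambda)$ for every $\theta$. If $\lambda_0>0$, then (6) forces $B\equiv0$, contrary to Lemma 2.3(i).

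If $\lambda_0=0$, the window $x-hS$ holds exactly one observation with probability $\lambda|S|f_\theta(x)\{1+o(1)\}$, and more than one with probability $O(\lambda^2)$. Given exactly one, $\delta_n(x)\to\infty$ in probability. Hence
$$\lambda^{-1}E\{A(\delta_n(x))-A(-1)\}\to\{A(\infty)-A(-1)\}|S|f_\theta(x),$$
and the left side is uniformly bounded. Thus $b_n=o(\lambda)$ implies $\int f_\theta\nabla f_\theta=0$. This is false, since $\int f_\theta^2$ is proportional to $|\Sigma|^{-1/2}$. □

THEOREM 3.3. *If $h\to0$ and $\lambda\to\infty$, then*
$$\{I(\theta)+o_p(1)\}(\hat\theta_n-\theta)=\frac1n\sum_{i=1}^nu_\theta(X_i)+b_n(\theta)+o_p(n^{-1/2}). \tag{10}$$
*Consequently, $C$ is efficient if and only if some bandwidth sequence satisfies $h\to0$, $\lambda\to\infty$ and $\sqrt n\,b_n(\theta)\to0$ for every $\theta$.*

PROOF. By (I) and (b), the Hessian is jointly continuous in the density (in $L_1$) and the parameter, and it equals $I(\theta)$ at $(f_\theta,\theta)$. Integrating it from $\theta$ to $\hat\theta_n$ shows that $U_n(\theta)$ has the form of the left side of (10).

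Put $R(\delta)=A(\delta)-\delta$. Then
$$U_n(\theta)=\frac1n\sum_{i=1}^n(u_\theta*w_h)(X_i)+V,\qquad V=\int R(\delta_n)u_\theta f_\theta .$$
By (II), $u_\theta*w_h\to u_\theta$ in $L_2(f_\theta)$. It remains to show that $E|V-EV|^2=o(1/n)$.

Define $\delta_n^-$ and $V^-$ by deleting the first summand of $g_n$, and let
$$r_n(x)=\sup\big\{|R'(\delta_n^-(x)+a)|:\ 0\le a\le\|w\|_\infty/(\lambda f_\theta(x))\big\}.$$
This is bounded and independent of $X_1$. For each $x$ it tends to zero in probability, because $\delta_n^-(x)$ does and $R'(0)=0$. Also
$$n|V-V^-|\le\int w_h(x-X_1)\,|u_\theta(x)|\,r_n(x)\,dx .$$
The Efron–Stein inequality gives $E|V-EV|^2\le nE|V-V^-|^2$ (Boucheron *et al.* 2013, Theorem 3.1). By Jensen's inequality, (II) and dominated convergence,
$$nE|V-EV|^2\le\int(f_\theta*w_h)\,|u_\theta|^2\,Er_n^2\to0 .$$
This proves (10). The last assertion follows from (10), Theorem 3.2 and the central limit theorem. □

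REMARK. In the univariate normal model, (7) and Lemma 2.3 show that $h=n^{-1/5}$ leaves a bias of exact order $n^{-2/5}$. So the condition $n^{1/2}h^4\to0$ in Theorem 3.4(c) of Park and Basu cannot replace Beran's condition $n^{1/2}h^2\to0$. We do not use that theorem.

## 4. Efficiency analysis

THEOREM 4.1. *If $d\ge4$, or if the model is the trivariate normal, no member of $\mathcal C$ is efficient. In the remaining models, $C\in\mathcal C$ is efficient if and only if $MZ$ has no pole in $(0,\gamma_d]$. This is equivalent to the conditions of Table 1.*

Table 1: Necessary and sufficient conditions for efficiency.

| $d$ | Model | Conditions |
|---|---|---|
| 1 | normal, or Student with $\nu>2$ | no condition |
| 1 | Student with $\nu\le2$ | $M\big(\frac\nu{\nu+1}\big)=0$ |
| 2 | normal | $A''(0)=0$, $\ M(1)=M'(1)=0$ |
| 2 | Student | $A''(0)=0$, $\ M\big(\frac\nu{\nu+2}\big)=M(1)=0$ |
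| 3 | Student | $A''(0)=0$; $\ a_2=0$ unless $\nu$ is an odd integer; $\ M\big(\frac{\nu+2j}{\nu+3}\big)=0$ for all integers $0\le j\le\frac\nu2+3$ |

PROOF. (i) The table. For the normal model, $Z$ is analytic on $(0,1)$, and it has a double pole at $1$ when $d=2$. For the Student model, (3) gives the following.

- If $d=1$, the only pole of $Z$ in $(0,1)$ is a simple one at $s_0$. It lies in $(0,2/3]$ exactly when $\nu\le2$.
- If $d=2$, then $Z(s)$ is proportional to $s/\{(s_0-s)(1-s)\}$.
- If $d=3$, the poles of $Z$ are simple and lie at all the $s_j$. The value $Z(1)$ is finite and nonzero, and $Z(2)=0$ exactly when $\nu$ is an odd integer.

Together with Lemma 2.2, these facts give the table.

(ii) Sufficiency. Take $\gamma>\gamma_d$ from Lemma 2.3(ii), and let $h=n^{-a}$ with
$$\frac14<a<\frac1d\Big(1-\frac1{2\gamma}\Big).$$
This interval is nonempty because $\gamma>\gamma_d$. Both $h^2$ and $\lambda^{-\gamma}$ are $o(n^{-1/2})$, so (6) and Theorem 3.3 give efficiency.

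(iii) Necessity for $d\ge2$. By Theorem 3.3, efficiency requires that $h\to0$, that $\lambda\to\infty$, and that (7) is $o(n^{-1/2})$ for every $\Sigma$. Choose two matrices of determinant one with different values of $\operatorname{tr}(W\Sigma^{-1})$, and subtract. This gives $h^2=o(n^{-1/2})$, and then $B(\lambda_n)=o(n^{-1/2})$.

Hence $\lambda_n=o(n^{1-d/4})$, which forces $d\le3$. Since $\gamma_d(1-d/4)=1/2$, we also get $B(\lambda_n)=o(\lambda_n^{-\gamma_d})$. By Lemma 2.3, this rules out the trivariate normal model and any pole in $(0,\gamma_d]$.

(iv) Necessity for $d=1$. Suppose that $\nu\le2$ and $M(s)\ne0$ at $s=\nu/(\nu+1)$. For $\Sigma=\sigma^2$, (7) becomes
$$\zeta^Tb_n=\{c\sigma^s+o(1)\}(nh)^{-s}+\{\kappa W\sigma^{-2}+o(1)\}h^2+O(n^{-1}),\qquad c\ne0 .$$
For parameters $\theta_1,\theta_2$ with different $\sigma$, the limiting $2\times2$ coefficient matrix is nonsingular. Also $(nh)^{-s}+h^2\ge n^{-2s/(2+s)}$ for every $h>0$. So, for some $c'>0$ and all large $n$,
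$$|b_n(\theta_1)|+|b_n(\theta_2)|\ge c'\,n^{-2\nu/(3\nu+2)}. \tag{11}$$
Since $2\nu/(3\nu+2)\le1/2$, $C$ is not efficient. □

COROLLARY 4.2. *In the Student model with $d=1$ and $\nu<2$, suppose that $M(\nu/(\nu+1))\neq0$. Put $r=2\nu/(3\nu+2)$. The bandwidth $h=n^{-r/2}$ gives $\hat\theta_n-\theta=O_p(n^{-r})$, and no nonrandom bandwidth sequence gives $o_p(n^{-r})$ at every $\theta$.*

PROOF. Here $r<1/2$. The upper bound follows from (6), (10) and Lemma 2.3. The lower bound follows from Theorem 3.2, (10) and (11). □

The conditions in Table 1 are linear in $A$. It remains to show that they are compatible with convexity and boundedness.

THEOREM 4.3. *Fix $d\le3$ and a kernel. Any finite collection of the $d$-dimensional models in Table 1 has a common efficient disparity in $\mathcal C$. A given disparity is efficient for only finitely many of the Student models for which the table imposes a condition.*

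PROOF. By Lemma 2.2, $M$ is meromorphic near $[0,1]$ and is not identically zero. It therefore has finitely many zeros in $(0,1)$, which proves the second assertion.

For the first, write all the required conditions as $LA=0$, where $L$ is linear with values in $\mathbb R^k$. Here $M(1)$, $M'(1)$ and $M(2)$ are read as Laurent coefficients. By (2), $L\phi$ is defined for every smooth $\phi$ on $[-1,\infty)$ with $\phi(0)=0$ and $\phi'$ bounded. We use two facts about such functions.

First, $L(\mathrm{id})=0$ for $\mathrm{id}(\delta)=\delta$, because $E\Delta_t=0$.

Second, $L\phi_i\to L\phi$ whenever $\phi_i\to\phi$ pointwise and $|\phi_i(\delta)|\le|\delta|1_{\{|\delta|>1/2\}}$. This follows by dominated convergence in (1), since (2) gives
$$E\big(|\Delta_t|1_{\{|\Delta_t|>1/2\}}\big)\le K\min(1,t^{-5/2}).$$

For $T>2$, choose a smooth function $\eta_T$ with $0<\eta_T\le1$ on $(-1,\infty)$. Let it equal $1$ on $[-1+1/T,T]$, equal $1+\delta$ near $-1$, and equal $e^{-\delta}$ for large $\delta$. Put $A_T(\delta)=\int_0^\delta\eta_T$. By the two facts,
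$$LA_T=L(A_T-\mathrm{id})\to0\qquad(T\to\infty).$$

Let $\mathcal V$ be the space of smooth $\phi$ with $\phi(0)=\phi'(0)=0$ and with $\phi'$ compactly supported in $(-1,\infty)$. Multiplying $\eta_T-1$ by smooth cutoffs and using the second fact shows that $LA_T$ lies in the closure of $L\mathcal V$. This subspace of $\mathbb R^k$ is closed.

Fix $\phi_1,\dots,\phi_l\in\mathcal V$ whose images form a basis of $L\mathcal V$. Then $LA_T=\sum c_i(T)L\phi_i$ with $c_i(T)\to0$, and
$$A=A_T-\sum c_i(T)\phi_i$$
satisfies $LA=0$. For large $T$ we have $\eta_T=1$ on the supports of the $\phi_i'$, and so $A'>0$ on $(-1,\infty)$.

Define $C$ by $C''=A'/(1+\delta)$ and $C(0)=C'(0)=0$. Its RAF is $A$, and the form of $\eta_T$ near $-1$ and $\infty$ gives (a) and (b). □

The disparity just constructed is close to the likelihood disparity. The next result shows when an arbitrary RAF can be made efficient without changing its treatment of outliers.

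THEOREM 4.4. *Let $A_0$ be the RAF of a member of $\mathcal C$.*

*(i) Suppose that the model is the bivariate normal, or Student with $d\le3$ and $\nu\ge d$. For every $\epsilon>0$ there is an efficient $C\in\mathcal C$ with $A=A_0$ outside $(-\epsilon,\epsilon)$ and $\sup|A'-A_0'|<\epsilon$.*

*(ii) Suppose that the model is Student with $\nu<d\le3$, and that $M(s_0)\ne0$ for $A_0$. Then for some $\epsilon>0$, no $C\in\mathcal C$ with $\sup|A'-A_0'|<\epsilon$ is efficient.*

PROOF. (i) Write the conditions for the model as $LA=0$, with $L$ taking values in $\mathbb R^k$. We may assume that $k\ge1$, that $\epsilon<1$, and that $A_0'>\epsilon$ on $[-\epsilon,\epsilon]$.

Let $\mathcal B$ be the set of smooth $\phi$ supported in $(-\epsilon,\epsilon)$ with $\phi(0)=\phi'(0)=0$ and $\sup|\phi'|<\epsilon$. For $\phi\in\mathcal B$, the function $A_0+\phi$ is the RAF of a member of $\mathcal C$. It therefore suffices to show that $L\mathcal B=\mathbb R^k$. If this fails then, since $L\mathcal B$ is convex and symmetric, $c^TL$ is bounded on $\mathcal B$ for some $c\ne0$.

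Take a smooth nonzero $\phi\ge0$, supported in $(1,2)$, with $\sup|\phi'|<\epsilon$. Put $\phi_\tau(\delta)=\tau\phi(\delta/\tau)$. For $0<s<5/2$, the transform (1) of $\phi_\tau$ is
$$M_\tau(s)=\tau^{1-2s}\int_0^\infty r^{s-1}E\phi\big(\Delta_{r/\tau^2}/\tau\big)\,dr .$$
As $\tau\to0$, $\Delta_{r/\tau^2}/\tau$ converges in law to $N(0,\omega_2/r)$. By (2), the expectation is at most $K\min(1,r^{-5/2})$. Hence, with constants $k_s>0$,
$$M_\tau(s)\sim k_s\tau^{1-2s},\qquad M_\tau'(1)\sim2k_1\tau^{-1}\log(1/\tau).$$

These orders are distinct, and every $s$ occurring in $L$ is at least $1/2$. Suppose that $c$ puts nonzero weight on a value of $M$ or $M'$. Then, for small $\tau$, $c^TL\phi_\tau$ has constant sign and is bounded away from zero. The functions $\phi_{2^{-i}}$ have disjoint supports, so their finite sums over large $i$ belong to $\mathcal B$. On these sums $c^TL$ is unbounded, a contradiction.

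Thus $c^TL\phi$ is a nonzero combination of $\phi''(0)$, $\phi'''(0)$ and $\phi^{(4)}(0)$. Choose $j$ so that $\phi^{(j)}(0)$ has a nonzero coefficient, and take $\phi\in\mathcal B$ equal to a nonzero multiple of $\delta^j$ near $0$. Then $c^TL$ is unbounded on $\tau\phi(\cdot/\tau)\in\mathcal B$ as $\tau\to0$, again a contradiction.

(ii) By (2), passing from $A_0$ to $A$ changes $M(s_0)$ by at most
$$\sup|A'-A_0'|\int_0^\infty t^{s_0-1}\min\{2,(\omega_2/t)^{1/2}\}\,dt .$$
The integral is finite because $s_0=\nu/(\nu+d)<1/2$. Apply Theorem 4.1. □

REMARK. Every member of $\mathcal C$ has $C(-1)$ and $C'(\infty)$ finite, which is the assumption on the disparity in the breakdown theorem of Park and Basu (2004, Theorem 4.1). Under their assumptions A1–A3 on the model and the contamination, the functionals constructed above therefore have asymptotic breakdown point at least $1/2$ at the model.

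## 5. Efficient members of the standard families

The blended weight chi-square (BWCS) and the generalized negative exponential disparity (GNED) are the families $\rho_1$ and $\rho_4$ of Park and Basu. They are generated respectively by
$$C_\alpha(\delta)=\frac{\delta^2}{2(1+\alpha\delta)},\quad0<\alpha<1,\qquad\qquad C_\alpha(\delta)=\frac{e^{-\alpha\delta}-1+\alpha\delta}{\alpha^2},\quad\alpha>0,$$
and both lie in $\mathcal C$.

THEOREM 5.1. *Consider the univariate Student model with $0<\nu\le2$, and fix a kernel as in Section 2. Exactly one member of the BWCS family is efficient, and it has $\alpha<1/2$. Exactly one member of the GNED family is efficient.*

PROOF. Put $s=\nu/(\nu+1)$. By Theorem 4.1, we must count the roots in $\alpha$ of $M_\alpha(s)=0$.

(i) BWCS. Direct calculation gives
$$A_\alpha(\delta)=\frac{2\delta+(1+\alpha)\delta^2}{2(1+\alpha\delta)^2},\qquad\frac{\partial A_\alpha}{\partial\alpha}=-\frac{\delta^2\{3+(2+\alpha)\delta\}}{2(1+\alpha\delta)^3}.$$
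The derivative is negative for $\delta\ge-1$, $\delta\neq0$. So $M_\alpha(s)$ is strictly decreasing in $\alpha$, and it is continuous by dominated convergence.

As $\alpha\downarrow0$, $A_\alpha$ increases to $\delta+\delta^2/2$. Hence $\psi(t)$ increases to $\omega_2/(2t)$, and $M_\alpha(s)\to+\infty$. On the other hand,
$$A_{1/2}(\delta)-\delta=-\frac{\delta^2(1+\delta)}{(2+\delta)^2}\le0 .$$
So for $\alpha=1/2$ we have $\psi\le0$, with $\psi<0$ near zero, and $M_{1/2}(s)<0$.

(ii) GNED. Here
$$\alpha^2A_\alpha(\delta)=1+\alpha-\{1+\alpha(1+\delta)\}e^{-\alpha\delta}.$$
For $r>0$, put $\Lambda(r)=\int(1-e^{-rw(z)})\,dz$ and $\xi(r)=1-\Lambda(r)/r>0$. The Poisson sum $\sum_{z\in\Pi_t}w(z)$ has Laplace transform $e^{-t\Lambda(r)}$. At $r=\alpha/t$ this gives
$$Ee^{-\alpha\Delta_t}=e^{\alpha\xi(r)},\qquad E(1+\Delta_t)e^{-\alpha\Delta_t}=\Lambda'(r)e^{\alpha\xi(r)}.$$
Substituting in (1), we obtain
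$$\alpha^{1-s}M_\alpha(s)=\int_0^\infty\Big\{1-\Lambda'(r)e^{\alpha\xi(r)}-\frac{e^{\alpha\xi(r)}-1}\alpha\Big\}\frac{dr}{r^{1+s}} . \tag{12}$$
The expression in braces is strictly decreasing in $\alpha$ and tends to $-\infty$ as $\alpha\to\infty$. As $\alpha\downarrow0$ it increases to $\Lambda(r)/r-\Lambda'(r)$, which is positive because $\Lambda$ is strictly concave. By monotone and dominated convergence, (12) has exactly one zero. □

For the Cauchy model, Corollary 4.2 shows that the best rate of every other member of these families is $n^{-2/5}$. This includes the symmetric chi-square, the BWCS member with $\alpha=1/2$, whatever the kernel. As a numerical illustration, the uniform kernel on an interval of unit length has $\Lambda(r)=1-e^{-r}$, and the root of (12) at $s=1/2$ is about $0.74$.

The sign argument in (i) applies to any member of $\mathcal C$ with $A(\delta)\le\delta$, and so to every concave RAF. Such a disparity has $M<0$ on $(0,1)$, and also $M(1)<0$ if $A''(0)=0$. It is therefore inefficient in every model for which Table 1 imposes a condition.

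Our results are first order, and they do not say how large $n$ must be before an efficient disparity shows its advantage. The negative results concern the uncorrected estimator with one nonrandom bandwidth sequence for all $\theta$. Data-driven bandwidths, explicit bias corrections and unbounded RAFs, such as that of the Hellinger distance, are not covered.
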